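# Accelerated Proximal Gradient Methods beyond the Kurdyka–Łojasiewicz Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The known convergence rates of proximal gradient methods on nonconvex and nonsmooth problems depend on a Kurdyka–Łojasiewicz (KL) exponent. For degenerate problems they are polynomial, with or without momentum. We show that the polynomial regime can be avoided on every semi-algebraic or subanalytic problem. We give an accelerated proximal gradient (APG) method that combines momentum of growing order with the monitor of Li and Lin. From any starting point, it comes within distance $\varepsilon$ of a fixed critical point in $O(\log^2(1/\varepsilon))$ proximal gradient steps, and it stores only a fixed number of vectors. A variant that also stores a matrix needs $O(\log\log(1/\varepsilon))$ steps. Both parts of the objective may be nonconvex, and critical points may be degenerate and nonisolated. The constants depend on the problem, but the orders do not. Both methods keep the $O(1/K^2)$ guarantee after $K$ steps on convex problems.

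## 1 Introduction

Many estimators for sparse vectors and low rank matrices minimize a smooth loss plus a nonconvex penalty or constraint. They have the form

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\tag{1}$$

where $f$ has a Lipschitz gradient, $g$ has a computable proximal mapping, and neither function need be convex. In most applications $f$ and $g$ are semi-algebraic or subanalytic.

Li and Lin [1] extended the APG of Beck and Teboulle [2] to problem (1) by checking each extrapolated step against a monitor. Their method is accelerated on convex problems. On nonconvex problems with KL exponent $\theta<1/2$, their bound on the objective gap after $k$ iterations is $O(k^{-1/(1-2\theta)})$. Descent methods without momentum satisfy the same bound [3, 4], as does the later variant in [5]. This leaves open how much can be gained by extrapolation in the nonconvex case.

The faster rates we know of require more structure (Table 1). For convex problems, restarting doubles the exponent of the polynomial rate [6]. For smooth problems with $\theta=1/2$, momentum improves the local linear rate [7]. Davis, Drusvyatskiy and Jiang [8] obtain local complexity $O(\log^2(1/\varepsilon))$ for smooth functions with fourth-order growth and a Hessian of constant rank along the solution set. Quasi-Newton proximal methods converge superlinearly under nondegeneracy conditions at the limit [9].

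**Table 1.** Gradient and proximal evaluations needed for an objective gap $\varepsilon$ on a fixed problem.

| Method | Assumption | Evaluations |
|---|---|---|
| Descent methods [3, 4] | KL, $\theta<1/2$ | $O(\varepsilon^{-(1-2\theta)})$ |
| Nonconvex APG [1, 5] | KL, $\theta<1/2$ | $O(\varepsilon^{-(1-2\theta)})$ |
| Restarted APG [6] | convex, $\theta<1/2$ | $O(\varepsilon^{-(1-2\theta)/2})$ |
| Adaptive stepsizes [8] | $g=0$, quartic growth, constant rank, local start | $O(\log^2(1/\varepsilon))$ |
| ZeroFPR [9] | nondegenerate limit, Dennis–Moré condition | $o(\log(1/\varepsilon))$ |
| High-order APG (Theorem 1) | subanalytic $f,g$ | $O(\log^2(1/\varepsilon))$ |
| Superlinear APG (Theorem 2) | subanalytic $f,g$ | $O(\log\log(1/\varepsilon))$ |

Our approach is to extrapolate along a regularization path. Add $\frac t2\|x-c\|^2$ to $F$. For a generic anchor $c$ and a fixed small $t>0$, the proximal gradient method finds a critical point of the new problem at a linear rate, however degenerate $F$ is. These critical points form finitely many curves, each a convergent power series in some root $t^{1/q}$. Hence $N+1$ points of one curve, with $t$ bounded away from zero, determine its endpoint at $t=0$ up to an exponentially small error. The difficulties are that $q$ and the radius of convergence are unknown, and that a nonconvex proximal step can jump between curves. A monitor and a descent argument resolve both.

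Our contributions are as follows.

1. We give an APG-type method with complexity $O(\log^2(1/\varepsilon))$ for every coercive subanalytic problem (1). The bound holds for the objective gap, the subgradient norm and the distance to a limit point. The method needs neither the optimal value nor the KL exponent.
2. We give a variant with complexity $O(\log\log(1/\varepsilon))$ under the same assumptions and with the same oracle.

Several ingredients come from earlier work. The closest is the power series endgame of Morgan, Sommese and Wampler [10], which computes singular solutions of analytic equations by fitting a fractional power series to a homotopy path. Related extrapolations appear in interior point methods [11] and in regularized learning [12]. Generic anchors go back to [13], and our dimension count follows the approach of [14]. Our addition is a global method with the above rates for arbitrary subanalytic $g$, using only gradients and proximal mappings.

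## 2 Preliminaries

### 2.1 Basic Assumptions

As in [1], $\nabla f$ is $L$-Lipschitz, $g$ is proper and lower semicontinuous, and $F$ is coercive. After dividing $F$ by $L$, we take $L=1$. We fix $x_0\in\operatorname{dom}g$ and write $\partial F$ for the limiting subdifferential.

The set $\operatorname{prox}_{\alpha g}(w)=\operatorname{argmin}_x\{g(x)+\|x-w\|^2/(2\alpha)\}$ is nonempty for $0<\alpha<1$, and the oracle may return any of its elements. An *evaluation* consists of one gradient, one proximal mapping and at most one value of $F$. Arithmetic is exact.

### 2.2 KL Inequality and Subanalytic Functions

Following [1], $F$ has KL exponent $\theta\in(0,1]$ at $\bar x$ if $(F(x)-F(\bar x))^{1-\theta}\le C\operatorname{dist}(0,\partial F(x))$ for all nearby $x$ with $F(x)$ slightly above $F(\bar x)$. This inequality is usually verified by showing that the data are semi-algebraic or subanalytic. We use that property directly:

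> **(S)** The graphs of $f$ and $g$ are subanalytic subsets of $\mathbb R^{n+1}$.

All semi-algebraic functions and all real analytic functions have subanalytic graphs.

### 2.3 Review of Monotone APG

An iteration of monotone APG [1, Algorithm 1] makes two proximal gradient steps, one from an extrapolated point and one from the current point. It keeps the better result, so its objective values do not increase. With stepsizes $1/4$, convex $f$ and $g$, and a minimizer $\bar x$, its iterate $v$ after $j$ iterations satisfies [1, Theorem 2]

$$F(v)-F(\bar x)\le 8\|x_0-\bar x\|^2/(j+1)^2.\tag{2}$$

## 3 APGs for Subanalytic Programs

For an anchor $c\in\mathbb R^n$ and $t\ge0$, define

$$f_t=f+\tfrac t2\|\cdot-c\|^2,\qquad F_t=f_t+g,\qquad T_t(u)=\operatorname{prox}_{g/4}\big(u-\tfrac14\nabla f_t(u)\big).$$

The two methods share an outer loop and differ in their extrapolation. Theorems 1 and 2 are proved in the Supplementary Material.

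### 3.1 Monitored Extrapolation

The monitor is a copy of monotone APG started at $x_0$. It performs one iteration after each evaluation made by the rest of the algorithm.

The extrapolation has three parameters: an anchor $c$, an integer $q\ge1$ and an integer $B\ge2$. We try triples $(c,q,B)$ from a list. The consecutive stages that use one entry form a *phase*.

**Algorithm 1: Monitored extrapolation**

Set $z_1=x_1=x_0$ and start a phase with the first triple. For stages $k=1,2,\dots$, with $N=2^k$:

1. Compute $y_k$ by Algorithm 2 or Algorithm 3, and take $z_{k+1}\in T_0(y_k)$.
2. Let $v_{k+1}$ be the current iterate of the monitor. Let $x_{k+1}$ be a point with least objective value among $x_k,z_{k+1},v_{k+1}$.
3. Record a failure unless
$$\|z_{k+1}-y_k\|+\|z_{k+1}-z_k\|+F(z_{k+1})-F(x_{k+1})\le2^{-N/4}.\tag{3}$$
At the $B$-th failure of the phase, start a new phase with the next triple.

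Lemma 3 defines an exceptional set $Z$ of anchors, which is closed, nowhere dense and of measure zero. A list is *admissible* if, for some $c\notin Z$, every triple $(c,q,B)$ occurs in it infinitely often.

No knowledge of $Z$ is needed. A list that repeats every triple with $c\in\mathbb Q^n$ infinitely often is admissible for all problems and gives a deterministic algorithm. Alternatively, one can draw a single Gaussian anchor, which avoids $Z$ almost surely.

After $K$ evaluations the monitor has made $\lfloor K/3\rfloor$ iterations. For convex $f$ and $g$, (2) therefore bounds the best objective gap found by $72\|x_0-\bar x\|^2/K^2$, with or without (S).

### 3.2 High-Order APG

We use the nodes and weights

$$s_j=\frac16\Big(1-\frac j{BN}\Big),\qquad \lambda_j=\prod_{\substack{0\le l\le N\\ l\ne j}}\frac{BN-l}{j-l},\qquad j=0,\dots,N.\tag{4}$$

The $\lambda_j$ are the Lagrange weights for evaluation at $s=0$. For $N=1$ and $B=2$ they combine two points into $u_1+(u_1-u_0)$, the limiting form of the usual momentum step.

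**Algorithm 2: Momentum of order $N$**

In the first stage of a phase set $u=x_k$. Otherwise keep $u$ from the previous stage. Set $y_k=0$. For $j=0,\dots,N$:

1. Starting from $u$, take $BN$ steps of $T_t$ with $t=s_j^q$.
2. Replace $u$ by the endpoint of a shortest one of these steps.
3. Add $\lambda_ju$ to $y_k$.

This routine stores a fixed number of vectors and uses $O(n)$ amortized arithmetic operations per evaluation. To state the rate, let $z$ be the latest point $z_k$ available after $K$ evaluations, and put

$$E(K)=\|z-x^*\|+\operatorname{dist}(0,\partial F(z))+|F(z)-F(x^*)|.$$

**Theorem 1.** *Under the assumptions of Section 2.1 and (S), run Algorithm 1 with Algorithm 2 and an admissible list. Then $z_k$ converges to a point $x^*$ with $0\in\partial F(x^*)$ and $F(x^*)\le\lim_kF(v_k)$. Moreover, there is $a>0$ such that for all large $K$,*

$$E(K)\le e^{-a\sqrt K}.$$

Thus the polynomial rate in [1, Theorem 3] is replaced by a nearly linear one for every KL exponent. The limiting objective value is at least as good as that of monotone APG from the same starting point.

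### 3.3 Superlinear APG

Within a phase, Algorithm 2 keeps $t$ away from zero because proximal gradient steps slow down as $t\to0$. If we can store a matrix, we can instead fix the order and square the path parameter at every stage. We use the normal map [15]

$$R_t(w)=8(w-\pi(w))+\nabla f_t(\pi(w)),\qquad \pi(w)\in\operatorname{prox}_{g/8}(w).$$

Each value of $R_t$ costs one evaluation.

**Algorithm 3: Extrapolation with a chord corrector**

Set $s=2^{-N}$.

1. In the first stage of a phase, put $t=s^q$ and iterate $T_t$ from $x_k$ until a step $u\mapsto u^+$ has length at most $s^{2B}$. Set $w=u^++\frac18\big(4(u-u^+)-\nabla f_t(u)\big)$. In later stages keep $w$ from the previous stage.
2. For $j=0,\dots,2B$, put $\sigma_j=s+js^B$ and $t_j=\sigma_j^q$. Let $J_j$ be the forward-difference Jacobian of $R_{t_j}$ at $w$ with increment $s^B$, replaced by the identity if it is singular. Starting from $w$, apply $w'\mapsto w'-J_j^{-1}R_{t_j}(w')$ exactly $3B^2$ times to obtain $\hat w_j$.
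3. Let $y_k$ be the value at $0$ of the polynomial of degree at most $2B$ through the points $(\sigma_j,\pi(\hat w_j))$. Replace $w$ by the value at $s^2$ of the corresponding polynomial through the points $(\sigma_j,\hat w_j)$.

Step 1 terminates by sufficient descent (Lemma 1).

**Theorem 2.** *Theorem 1 holds with Algorithm 3 in place of Algorithm 2, with the stronger bound*

$$E(K)\le\exp(-e^{aK})$$

*for some $a>0$ and all large $K$.*

## 4 Examples

**A degenerate minimizer.** Let $g=0$ and $f(x)=x^{2d}/(2d)$ near zero, with $d\ge2$. Gradient descent with a small constant stepsize approaches zero like $k^{-1/(2d-2)}$. The regularization path solves $x^{2d-1}=t(c-x)$. For $c\neq0$, this says that $t^{1/(2d-1)}=x/(c-x)^{1/(2d-1)}$, and the right side has an analytic inverse near zero. The degeneracy therefore determines the root $q=2d-1$, and affects only the constants in Theorems 1 and 2.

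**Sparse and low rank learning.** Assumption (S) holds for least squares and logistic losses. It holds for the $\ell_0$, rank, capped-$\ell_1$, log-sum, MCP, SCAD and Geman penalties, and for the $\ell_p$ and Schatten-$p$ penalties with rational $p$. Both theorems apply to all these combinations whenever $F$ is coercive. They also apply to the sparse PCA problem on the Stiefel manifold considered in [1].

## 5 Conclusions

For subanalytic problems, sublinear KL rates are not an intrinsic limit of proximal gradient methods. Monitored extrapolation gives nearly linear convergence with vector operations, and superlinear convergence with matrix operations.

The results are asymptotic and concern critical points. The constants depend on the problem and the run, and they may be very large. They cannot be uniform over all problems, since the classical lower bounds already hold for convex quadratics in high dimension [18]. The weights (4) also cause cancellation, so an implementation would need extended precision. We make no claim about practical performance.

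---

# Supplementary Material

## A Preliminaries

### A.1 Proximal Mapping

**Lemma 1.** *Let $0\le t\le1$, $u^+\in T_t(u)$ and $\xi=4(u-u^+)-\nabla f_t(u)+\nabla f(u^+)$. Then, for all $z$:*

(a) $F_t(u^+)\le F_t(u)-\|u^+-u\|^2$.

(b) $F(z)\ge F(u^+)+\langle\xi,z-u^+\rangle-\frac52\|z-u^+\|^2$. *In particular, $\xi\in\partial F(u^+)$.*

(c) $\|\xi+t(u^+-c)\|\le6\|u^+-u\|$.

(d) *If $t=0$, then* $F(u^+)+\frac32\|u^+-u\|^2\le F(z)+\frac52\|z-u\|^2$.

**Proof.** By the definition of $u^+$,

$$g(u^+)+\langle\nabla f_t(u),u^+-u\rangle+2\|u^+-u\|^2\le g(z)+\langle\nabla f_t(u),z-u\rangle+2\|z-u\|^2.\tag{5}$$

Since $\nabla f_t$ is $2$-Lipschitz, taking $z=u$ gives (a). For $t=0$, bounding the two Taylor remainders of $f$ at $u$ gives (d). Rearranging (5) gives

$$g(z)\ge g(u^+)+\langle\xi-\nabla f(u^+),z-u^+\rangle-2\|z-u^+\|^2,$$

and adding the quadratic lower bound for $f$ at $u^+$ gives (b). The vector in (c) equals $4(u-u^+)+\nabla f_t(u^+)-\nabla f_t(u)$, which proves (c). ∎

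### A.2 Definable Sets

"Definable" means definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following standard facts [16, 17].

- **Closure.** Semi-algebraic sets and bounded subanalytic sets are definable. So is any set described by a first-order formula in definable sets. If one definable set injects definably into another, its dimension is no larger.
- **Cell decomposition.** For a definable $A\subset\mathbb R^m$, there is a finite partition of $\mathbb R^m$ into definable $C^2$ cells such that $A$ is a union of cells. It projects to such a partition of $\mathbb R^{m-1}$. The cells above a given cell are graphs of $C^2$ functions on it and the bands that these graphs delimit.
- **Puiseux expansion.** A bounded definable function on $(0,\epsilon)$ is, for small $t$, a convergent power series in $t^{1/q}$ for some integer $q\ge1$.

Let $\Omega=\{F\le F(x_0)+1\}$, a compact set. Let $\Gamma$ be the set of pairs $(x,\xi)$ with $x\in\Omega$, $\|\xi\|\le1$ and

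$$F(z)\ge F(x)+\langle\xi,z-x\rangle-\tfrac52\|z-x\|^2\quad\text{for all }z.\tag{6}$$

**Lemma 2.** *The set $\Gamma$ is compact and definable, and $\dim\Gamma\le n$. The function $(x,\xi)\mapsto F(x)$ is continuous on $\Gamma$.*

**Proof.** Let $(x^j,\xi^j)\in\Gamma$ converge to $(x,\xi)$. Taking $z=x$ in (6) gives $\limsup F(x^j)\le F(x)$. By lower semicontinuity, $F(x^j)\to F(x)$, so (6) passes to the limit. This proves compactness and continuity.

The right side of (6) is at most $F(x)+1/10$. So it suffices to let $z$ range over the compact set $\{F\le F(x_0)+2\}$. Both $f$ and $g$ are bounded there, so (S) makes the graph of $F$ over this set definable. Hence $\Gamma$ is definable.

Adding (6) for two pairs gives $\langle\xi-\xi',x-x'\rangle\ge-5\|x-x'\|^2$. Thus $(x,\xi)\mapsto\xi+6x$ injects $\Gamma$ into $\mathbb R^n$. ∎

### A.3 The Regularization Path

Write $D=\max_{x\in\Omega}\|x-c\|$.

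**Lemma 3.** *There is a closed, nowhere dense set $Z\subset\mathbb R^n$ of measure zero with the following property. For each $c\notin Z$ there are*

- *a number $\bar t\in(0,1)$ with $\bar tD\le1/2$,*
- *an open definable set $U\subset\mathbb R^n\times(0,1)$ containing $\{c\}\times(0,\bar t)$, and*
- *definable maps $P_1,\dots,P_M:U\to\Omega$, with $M\geq1$ and pairwise distinct values at every point,*

*such that $P_i$ and $\nabla f\circ P_i$ are $C^2$ and, for $(c',t)\in U$,*

$$(x,t(c'-x))\in\Gamma\iff x\in\{P_1(c',t),\dots,P_M(c',t)\}.\tag{7}$$

*For some integer $q_0\ge 1$, the curves $p_i(t)=P_i(c,t)$ and $\nabla f(p_i(t))$ are convergent power series in $t^{1/q_0}$ near zero. The endpoints satisfy $(p_i(0),0)\in\Gamma$.*

**Proof.** The function $f$ is definable on an open ball containing $\Omega$, so $\nabla f$ is definable on $\Omega$. Consider the definable set

$$A=\{(c',t,x,\nabla f(x)):0<t<1,\ (x,t(c'-x))\in\Gamma\}.$$

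It injects into $\Gamma\times(0,1)$, so $\dim A\le n+1$. Take a cell decomposition for $A$. Let $Z$ be the union of the non-open cells in the induced partition of the $c'$-space.

For $c\notin Z$, the points $(c,t)$ with small $t>0$ lie in a single band $U$, which is an open cell of $\mathbb R^{n+1}$. Each cell of $A$ above $U$ has dimension at most $n+1$, so it is the graph of a $C^2$ map on $U$. These disjoint graphs give the maps $P_i$ and (7).

There is at least one such graph. Indeed, for small $t$, a global minimizer $x$ of $F_t$ lies in $\Omega$, and the inequality $F_t(z)\ge F_t(x)$ shows that $(x,t(c-x))\in\Gamma$. In particular, $U\subset\mathbb R^n\times(0,1)$. The last two assertions follow from Puiseux expansion and the closedness of $\Gamma$. ∎

## B Monitored Extrapolation

Fix a run of Algorithm 1. The values $F(x_k)$ decrease to a limit $F^*$. Put $\epsilon_k=2^{-2^k/4}$, the right side of (3).

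**Lemma 4.** *If the run has finitely many phases, then $z_k$ converges to a critical point $x^*$ with $F(x^*)=F^*\le\lim_kF(v_k)$. For large $k$,*

$$\|z_{k+1}-x^*\|+\operatorname{dist}(0,\partial F(z_{k+1}))+|F(z_{k+1})-F(x^*)|\le16\epsilon_k.\tag{8}$$

**Proof.** The last phase has finitely many failures, so (3) holds for all large $k$. The two norms and the difference of objective values in (3) are nonnegative, so each is at most $\epsilon_k$. Since $\epsilon_{k+1}=\epsilon_k^2$, the sequence $z_k$ converges to some $x^*$, and eventually $\|z_{k+1}-x^*\|\le\epsilon_k$.

By (3) and Lemma 1(b,c), for large $k$ there is $\xi_k$ with $(z_{k+1},\xi_k)\in\Gamma$ and $\|\xi_k\|\le6\epsilon_k$. Lemma 2 gives $(x^*,0)\in\Gamma$ and $F(z_k)\to F(x^*)$. Hence $x^*$ is critical, and (3) gives $F(x^*)=F^*$. Also $F^*\le F(x_k)\le F(v_k)$. Finally, (6) gives

$$0\le F(z_{k+1})-F(x^*)\le6\epsilon_k^2+\tfrac52\epsilon_k^2,$$

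and (8) follows. ∎

It remains to exclude infinitely many phases. From now on, $c\notin Z$ is the anchor provided by admissibility. Choose $\gamma\in(0,1]$ such that, for $i=1,\dots,M$,

$$F(p_i(0))<F^*+\gamma\ \Longrightarrow\ F(p_i(0))\le F^*.\tag{9}$$

We say that stage $k$ *hits* $i$ if $F(p_i(0))\le F^*$ and $\|y_k-p_i(0)\|\le2^{-N}$, where $N=2^k$.

**Lemma 5.** *If $k\ge3$ and stages $k-1$ and $k$ hit the same $i$, then (3) holds at stage $k$.*

**Proof.** Lemma 1(d) with $z=p_i(0)$ gives

$$F^*\le F(x_{k+1})\le F(z_{k+1})\le F^*+\tfrac52\,4^{-N}-\tfrac32\|z_{k+1}-y_k\|^2.$$

Thus $\|z_{k+1}-y_k\|\le2\cdot2^{-N}$ and $\|z_{k+1}-p_i(0)\|\le3\cdot2^{-N}$. Likewise, $\|z_k-p_i(0)\|\le3\cdot2^{-N/2}$. The left side of (3) is therefore at most $8\cdot2^{-N}+3\cdot2^{-N/2}$. This is at most $2^{-N/4}$ for $N\ge8$. ∎

## C High-Order APG

We first prove a linear rate for the regularized problems. It is uniform over starting points, even if the iterates pass near saddle points.

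**Lemma 6.** *For each $\tau\in(0,\bar t)$ there are $\delta,\eta,a_0>0$ and $C\ge1$ with the following property. Let $|t-\tau|\le\delta$, $F_t(u_0)\le F(x_0)+1$, $u_l\in T_t(u_{l-1})$ and $d_l=\|u_l-u_{l-1}\|$.*

(a) *If $d_l\le\eta$, then for some $i$,*
$$\|u_l-p_i(t)\|\le Cd_l,\qquad |F_t(u_l)-F_t(p_i(t))|\le Cd_l^2.$$

(b) *For every $m\ge1$,* $\ \min_{1\le l\le m}d_l\le Ce^{-a_0m}$.

**Proof.** By Lemma 1(a), every $u_l$ lies in $\Omega$.

(a) Let $\xi$ be the subgradient at $u_l$ from Lemma 1. Put $r=\xi+t(u_l-c)$ and $c'=c+r/t$. Then $\|r\|\le6d_l$ and $\xi=t(c'-u_l)$. For small $\delta$ and $\eta$, we have $\|\xi\|\le6\eta+tD\le1$, and $(c',t)$ lies in a fixed closed ball around $(c,\tau)$ inside $U$.

By (7), $u_l=P_i(c',t)$ for some $i$. Since $P_i$ is Lipschitz on that ball, the vector $e=u_l-p_i(t)$ satisfies $\|e\|=O(d_l)$. Applying (6) at $p_i(t)$ and at $u_l$ gives

$$-\tfrac52\|e\|^2\le F_t(u_l)-F_t(p_i(t))\le\langle r,e\rangle+\tfrac52\|e\|^2.$$

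This proves (a), with a constant $C_0$.

(b) Let $V=\{F_t(p_i(t)):1\le i\le M\}$. The set $V$ and all values $F_t(u_l)$ lie in the interval $I=[\inf F,\ F(x_0)+1+D^2/2]$. Let $\Delta$ be its length, and put $C_1=\max(C_0,\Delta/\eta^2)$. Whether or not $d_l\le\eta$, we have

$$\operatorname{dist}(F_t(u_l),V)\le C_1d_l^2.$$

Let $d=\min_{l\le m}d_l$, which we may assume is positive. By Lemma 1(a), the intervals $[F_t(u_l),F_t(u_l)+d_l^2]$ lie in $I$ and have disjoint interiors. For $\rho$ in the $l$-th interval, $\operatorname{dist}(\rho,V)+d^2\le(C_1+2)d_l^2$. Therefore

$$\frac m{C_1+2}\le\int_I\frac{\mathrm d\rho}{\operatorname{dist}(\rho,V)+d^2}\le2M\log\Big(1+\frac\Delta{d^2}\Big)\le2M\log\frac{2\Delta}{d^2}.$$

The last step uses $d^2\le\Delta$. Solving for $d$ proves (b). ∎

**Lemma 7.** *The weights (4) satisfy $\sum_j|\lambda_j|\le(2eB)^N$. If a $\mathbb C^n$-valued function $h$ is holomorphic near the disc $|s|\le1/2$ and $\|h-h(0)\|\le1$ on that disc, then*

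$$\Big\|\sum_j\lambda_jh(s_j)-h(0)\Big\|\le2^{-N-1}.$$

**Proof.** We have $|\lambda_j|\le(BN)^N/(j!(N-j)!)$. The sum is at most $(2BN)^N/N!\le(2eB)^N$.

Since $\sum_j\lambda_j=1$, we may assume $h(0)=0$. Hermite's formula writes the interpolation error at zero, up to sign, as

$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=1/2}\frac{h(\zeta)}{\zeta}\prod_{j=0}^N\frac{s_j}{\zeta-s_j}\,\mathrm d\zeta.$$

Each factor in the product has modulus at most $(1/6)/(1/3)=1/2$. ∎

**Proof of Theorem 1.** Suppose that there are infinitely many phases. We find one that never ends.

*Choice of $q$.* Take a multiple $q$ of $q_0$ and put $\tau=6^{-q}$. If $q$ is large, then $\tau<\bar t$, each $h_i(s)=p_i(s^q)$ extends to a function satisfying the hypothesis of Lemma 7, and

$$\tfrac12\tau D^2\le\gamma/8,\qquad \tfrac52\|p_i(\tau)-p_i(0)\|^2\le\gamma/8.$$

Put $\ell_i=F_\tau(p_i(\tau))$. Applying (6) at $(p_i(0),0)$ gives

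$$F(p_i(0))\le\ell_i+\gamma/8.\tag{10}$$

Take the constants of Lemma 6 for this $\tau$. Decrease $\eta$ so that the points $p_i(\tau)$ are more than $(2C+3)\eta$ apart. Set $\omega=\min(\gamma/8,\eta^2/3)$.

*Choice of $B$.* Call one execution of steps 1–2 of Algorithm 2 a *solve*. Its parameter $t$ lies in $I_B=[\tau(1-1/B)^q,\tau]$, which shrinks to $\{\tau\}$ as $B\to\infty$. Both $p_i(t)$ and $F_t(p_i(t))$ are continuous in $t$, the latter by Lemma 2. Also $|F_t-F_{t'}|\le|t-t'|D^2/2$ on $\Omega$.

By Lemma 6, we can therefore fix $B\ge2M$ so large that $\|p_i(t)-p_i(\tau)\|\le\eta$ on $I_B$ and the following holds for all $N\ge1$. Every solve starting from a point $u$ with $F_t(u)\le F(x_0)+1$ returns a point $u'$ for which there is an index $i$ with

$$\|u'-p_i(t)\|\le C^2e^{-a_0BN}\le\tfrac12(4eB)^{-N},\tag{11}$$

$$\|u'-p_i(\tau)\|\le\eta,\qquad |F_{t'}(u')-\ell_i|\le\omega\quad\text{for all }t'\in I_B.\tag{12}$$

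This index is unique, and we call it the *label* of $u'$.

*The label changes at most $M-1$ times.* By admissibility, some phase with the triple $(c,q,B)$ starts at a stage $k\ge3$ with $F(x_k)\le F^*+\gamma/8$. Its first solve starts with $F_t\le F^*+\gamma/4$. Hence the first label satisfies $\ell_i\le F^*+3\gamma/8$.

Suppose that the current point $u$ has a label $i$ satisfying this bound. By (12), $F_t(u)\le F^*+\gamma/2\le F(x_0)+1$ on $I_B$. So the next solve returns a point $u'$ with some label $i'$. There are two cases.

1. All steps from $u$ to $u'$ have length at most $\eta$. By Lemma 6(a), each iterate is within $(C+1)\eta$ of some $p_j(\tau)$. By the separation of these points, $j$ cannot change between consecutive iterates. Hence $i'=i$.
2. Some step is longer than $\eta$. Then Lemma 1(a) and (12) give
$$\ell_{i'}\le F_t(u')+\omega\le F_t(u)-\eta^2+\omega\le\ell_i-\eta^2+2\omega<\ell_i.$$

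By induction, every solve in the phase has a label with $\ell_i\le F^*+3\gamma/8$, and the label changes at most $M-1$ times. By (9) and (10), every such label satisfies $F(p_i(0))\le F^*$.

*The phase does not end.* If all solves in a stage have label $i$, then (11) and Lemma 7 give

$$\|y_k-p_i(0)\|\le(2eB)^N\cdot\tfrac12(4eB)^{-N}+2^{-N-1}=2^{-N}.$$

So the stage hits $i$. By Lemma 5, a stage other than the first can fail only if the label changes within it and the preceding stage taken together. Each change affects at most two stages. The phase thus has at most $1+2(M-1)<B$ failures, which is a contradiction.

*The rate.* There are finitely many phases, so Lemma 4 applies. In the last phase $B$ is fixed, and stage $k$ costs $3((N+1)BN+1)=O(4^k)$ evaluations, including those of the monitor. If $k$ is the last stage completed after $K$ evaluations, then $K=O(4^k)$. So $2^k$ is at least a constant multiple of $\sqrt K$, and (8) gives the claimed bound. ∎

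## D Superlinear APG

Although $R_t$ can be discontinuous, it is smooth near each curve, on a neighborhood whose size is polynomial in $t$. For $(x,\xi)\in\Gamma$, put

$$w(x,\xi)=x+\tfrac18(\xi-\nabla f(x)).$$

Define $W_i(c',t)=w\big(P_i(c',t),\,t(c'-P_i(c',t))\big)$ and $w_i(t)=W_i(c,t)$. By Lemma 3, $W_i$ is definable and $C^2$.

**Lemma 8.** *For $(x,\xi)\in\Gamma$ we have $\operatorname{prox}_{g/8}(w(x,\xi))=\{x\}$, and $\pi$ is $4$-Lipschitz on $w(\Gamma)$. There is an integer $b\ge1$ such that, for all $i$ and all small $t>0$:*

(a) *If $\|c'-c\|<t^b$, then $(c',t)\in U$ and $\|\mathrm D_{c'}W_i(c',t)\|\le t^{-b}$.*

(b) *The open ball of radius $t^b$ around $w_i(t)$ lies in $w(\Gamma)$. On it, $R_t$ is $C^2$ with $\|(\mathrm DR_t)^{-1}\|\le t^{-b}$ and $\|\mathrm D^2R_t\|\le t^{-b}$. Moreover, $R_t(w_i(t))=0$.*

**Proof.** Write $w=w(x,\xi)$. From (6) and the quadratic upper bound for $f$,

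$$g(z)\ge g(x)+8\langle w-x,z-x\rangle-3\|z-x\|^2.\tag{13}$$

Hence $g(z)+4\|z-w\|^2\ge g(x)+4\|x-w\|^2+\|z-x\|^2$, so $x$ is the unique proximal point. Adding (13) for two pairs gives $\langle w-w',x-x'\rangle\ge\frac14\|x-x'\|^2$. Thus $\pi$ is $4$-Lipschitz on $w(\Gamma)$, and $R_t$ is $48$-Lipschitz there for $t\le1$.

Direct substitution gives

$$R_t(W_i(c',t))=t(c'-c).\tag{14}$$

Consequently $\|W_i(c',t)-W_i(c'',t)\|\ge t\|c'-c''\|/48$. By the inverse function theorem, $W_i(\cdot,t)$ is a $C^2$ diffeomorphism onto an open set $O_{i,t}\subset w(\Gamma)$. By (14), $R_t$ is $C^2$ on $O_{i,t}$ with invertible Jacobian, and these restrictions form a definable family in $t$.

Let $r(t)$ be the supremum of the $r\in(0,1]$ for which (a) and (b) hold for all $i$, with $r$ in place of $t^b$ and $O_{i,t}$ in place of $w(\Gamma)$. These conditions persist when $r$ decreases. The function $r(t)$ is positive, bounded and definable on $(0,\bar t)$. By Puiseux expansion, $r(t)>t^b$ for some integer $b\ge1$ and all small $t$. ∎

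**Proof of Theorem 2.** Suppose again that there are infinitely many phases. Take $q=q_0$ and $B=2bq+2\ge4$. The functions $p_i(s^q)$ and $w_i(s^q)$ are analytic at $s=0$.

Phases with the triple $(c,q,B)$ start arbitrarily late. We can therefore choose one in which $s=2^{-N}$ and $F(x_k)-F^*$ are as small as needed. The constants in the $O(\cdot)$ terms below are independent of the stage and the phase.

*Initialization.* Let $t=s^q$, let $u^+$ be the point found in step 1 of Algorithm 3, and let $\xi$ be its subgradient from Lemma 1. Then $F(u^+)\le F(x_k)+tD^2/2$, and $(u^+,\xi)\in\Gamma$ for small $s$. By Lemma 1(c),

$$\xi=t(c'-u^+)\quad\text{with}\quad\|c'-c\|\le6s^{2B-q}<t^b.$$

By (7) and Lemma 8(a), there is an $i$ with $u^+=P_i(c',t)$ and $w=W_i(c',t)$, and $\|w-w_i(t)\|\le6s^{2B-q-bq}$. Since $B-q-bq\ge2$, for small $s$ this gives

$$\|w-w_i(s^q)\|\le s^B.\tag{15}$$

It follows that $\|u^+-p_i(0)\|=O(s)$. Applying (6) at $(p_i(0),0)$ gives $F(p_i(0))\le F(x_k)+O(s)<F^*+\gamma$. By (9), $F(p_i(0))\le F^*$.

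*The corrector.* Suppose that (15) holds at the start of step 2 in some stage. Then $\|w-w_i(t_j)\|=O(s^B)$ for every $j$. Let $\mathcal B_j$ be the closed ball around $w_i(t_j)$ with radius $\|w-w_i(t_j)\|+s^B$.

Since $t_j\ge s^q$, Lemma 8(b) applies on $\mathcal B_j$ with derivative bounds $s^{-bq}$. This ball contains all the points used for the finite differences. The forward-difference Jacobian therefore differs from $\mathrm DR_{t_j}$ by $O(s^{B-bq})$ throughout $\mathcal B_j$. As $B-2bq=2$, it is invertible for small $s$, with $\|J_j^{-1}\|\le2s^{-bq}$, and

$$\|I-J_j^{-1}\mathrm DR_{t_j}\|=O(s^2)\le s\quad\text{on }\mathcal B_j.$$

Each corrector step thus multiplies the distance to $w_i(t_j)$ by at most $s$. Since $\pi$ is $4$-Lipschitz on $\mathcal B_j$,

$$\|\hat w_j-w_i(t_j)\|+\|\pi(\hat w_j)-p_i(t_j)\|=O(s^{3B^2}).\tag{16}$$

*The extrapolation.* The nodes $\sigma_j$ lie in $[s,2s]$ and are at least $s^B$ apart. Each Lagrange basis polynomial is therefore bounded by $s^{-2B^2}$ on $[0,s]$. So the errors (16) contribute $O(s^{B^2})$ to either interpolant. The interpolation remainder of each of the two analytic curves is $O(s^{2B+1})$ on $[0,s]$. Since $B^2\ge2B+1$, the output of step 3 satisfies

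$$\|y_k-p_i(0)\|+\|w_{\rm new}-w_i(s^{2q})\|=O(s^{2B+1})\le s^{2B}.$$

Thus the stage hits $i$, and (15) holds at the next stage, where $s$ is replaced by $s^2$. By induction, every stage of the phase hits $i$. By Lemma 5 only its first stage can fail. The phase never ends, which is a contradiction.

*The rate.* There are finitely many phases, so Lemma 4 applies. After the last phase has been initialized, each stage costs $O(B(n+B^2))$ evaluations, with $B$ fixed. For large $K$, the index $k$ of the last completed stage is therefore at least a constant multiple of $K$. By (8), $E(K)\le16\cdot2^{-2^k/4}\le\exp(-e^{aK})$ for some $a>0$ and all large $K$. ∎
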